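# Obstacles to Depth Compression Without Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burstein and Wilmes showed that removing one layer from a neural network is hard if every weight matrix must keep the same bound $\Lambda>2$ on its Frobenius norm. Their example works because $d$ layers can amplify a signal more than $d-1$ layers can. We ask what remains when amplification is taken away. We use their model of arbitrary 1-Lipschitz activations and unlimited width, with real outputs and bounded inputs. For $\Lambda=1$ and every $d\ge2$, we construct a network of width three and depth $d$ that no network of depth $d-1$ approximates within some inverse polynomial in $d$. This extends their statistical query lower bound to $\Lambda=1$, at inverse-polynomial error. It also shows that compression to error $\varepsilon$ at the same norm requires depth $\varepsilon^{-\Omega(1)}$. In the other direction, for every fixed $\eta>0$, depth $O(\log(1/\varepsilon))$ suffices if the product of the norms may grow by a factor $\varepsilon^{-\eta}$.

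## 1 Introduction

The layers of a neural network are evaluated one after another, so a trained model becomes faster if some of them can be removed. Student–teacher methods often achieve this in practice [1,8]. It is much less clear what can be guaranteed, particularly when the student must obey the same norm constraints as its teacher.

Burstein and Wilmes [4] formalized this question for networks with 1-Lipschitz activations and weight matrices of Frobenius norm at most $\Lambda$. For $\Lambda>2$, they proved that compressing depth $d$ to depth $d-1$ has exponential statistical query complexity, even when a depth-3 student fits the data exactly. Their teacher multiplies one tiny input coordinate by $\Lambda^d$. A student is only $\Lambda^{d-1}$-Lipschitz, so it cannot make use of that coordinate. Depth enters this argument only as a source of amplification, and their paper closes by suggesting smoothness and regularization of the teacher as possible remedies.

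There is evidence for that suggestion. Golowich, Rakhlin and Shamir [7, Section 4.1] observed that a deep network with a bounded product of Frobenius norms either is almost constant or has an early layer of almost rank one. Everything after such a layer acts as a single activation function. Consequently, for $\Lambda=1$, a network of any depth is within $O(r^{-1/2})$ on the unit ball of a network of depth $r$ with the same norm bound. Norm minimization is also known to favor low rank in deep networks [14].

The depth separations that we know of do not say whether this polynomial rate is necessary. Most of them compare depths two and three, measuring either width [5] or norm [11,12]. Safran [13] recently separated adjacent fixed depths by an exponential gap in width, for ReLU networks on a domain of exponential radius. That theorem does not cover students with unlimited width or arbitrary activations.

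We show that a polynomial rate is necessary. At $\Lambda=1$, every additional layer adds expressive power, and the difference is visible at inverse-polynomial accuracy on $O(d)$ points in the plane. The cause is the reverse of amplification: the student has to *shrink* a certain distance, and it can shrink it only a little in each layer. As a result, the lower bound of [4] holds, at inverse-polynomial error, for a teacher that is 1-Lipschitz and has nearly minimal norm.

We then show how far lower bounds of this kind can go. An arbitrarily small polynomial increase in the product of the norms brings every network down to logarithmic depth. This parallels the size–depth tradeoffs for formulas [2,3], although the proof is different.

## 2 Gain and Compression

All networks in this paper have one real output. As in [4], $\mathrm{NN}_{\Lambda,d}$ consists of the compositions of $d$ layers $h\mapsto\sigma(Wh+b)$, where $\|W\|_F\le\Lambda$ and $\sigma:\mathbb R\to\mathbb R$ is a 1-Lipschitz map applied to each coordinate. Widths are unrestricted, and $\sigma$ may vary between layers. An $(\varepsilon,\mathcal H)$-*compression* of $f$ over a distribution $D$ is a map $g\in\mathcal H$ with $\mathbb E_{x\sim D}(f(x)-g(x))^2<\varepsilon$.

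**Definition 1.** *A network is a composition of layers as above, with no norm bound, in which each neuron may have its own 1-Lipschitz activation. Its gain is the product of the Frobenius norms of its weight matrices.*

On a bounded domain, $\mathrm{NN}_{\Lambda,d}$ computes the same functions as the networks of depth at most $d$ and gain at most $\Lambda^d$ (Proposition 1). The teacher in [4] has more gain than any of its students. In our first theorem it does not.

**Theorem 1.** *There is a constant $C$ such that for every $d\ge2$ there are $f\in\mathrm{NN}_{1,d}$ and a distribution $D$ with the following properties:*

1. *$f$ has width three and piecewise linear activations, and $D$ is uniform on $4d+5$ points of the unit disc;*
2. *every network of depth at most $d-1$ and gain at most $1+d^{-C}$ has mean squared error at least $d^{-C}$ with respect to $f$ over $D$.*

Thus the worst-case uniform error of compressing $\bigcup_d\mathrm{NN}_{1,d}$ into $\mathrm{NN}_{1,r}$ on the unit ball is $r^{-\Theta(1)}$, and the bound of [7] is optimal up to its exponent.

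Theorem 1 yields a computational lower bound. A *statistical query (SQ)* algorithm sees $D$ only by submitting functions $\phi$ with values in $[0,1]$. For each one it receives a number $v$ with $|\sqrt v-\sqrt{\mathbb E_D\phi}|<\tau$. Its *total complexity* is the larger of $1/\tau$ and the number of queries. A compression algorithm is also given the full description of $f$.

**Theorem 2.** *There is a constant $C$ such that for all $d\ge3$ and $n\ge1$ there are $f\in\mathrm{NN}_{1,d}$ and a family $\mathcal D$ of distributions on the unit ball of $\mathbb R^{n+2}$ such that*

1. *for every $D\in\mathcal D$, some member of $\mathrm{NN}_{1,2}$ equals $f$ on the support of $D$;*
2. *every network that equals $f$ on the support of some $D\in\mathcal D$ has gain at least $1-1/d$;*
3. *finding an $(n^{-2}d^{-C},\mathrm{NN}_{1,d-1})$-compression of $f$ over an unknown $D\in\mathcal D$ has total complexity $\exp(\Omega(n))$.*

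The error must tend to zero with $d$, because the construction of [7] achieves mean squared error $O(1/d)$ without any queries. The next theorem shows that the tight budget on the gain is also essential.

**Theorem 3.** *For every $\eta>0$ there are $C$ and $K_0$ such that the following holds. Let $f$ be a network of gain at most $B$, with any depth, width and input dimension. Let $X$ be a set of inputs of diameter at most $R$, and suppose $K=BR/\varepsilon\ge K_0$. Then some network $g$ of depth at most $C\log K$ and gain at most $BK^\eta$ satisfies $|f-g|\le\varepsilon$ on $X$.*

In particular, the gain $1+d^{-C}$ in Theorem 1 cannot be raised to $d^\eta$ for any $\eta>0$. With that much gain, depth $O(\log d)$ achieves any fixed inverse-polynomial error. Theorem 3 makes no claim about running time. Since $g$ does not depend on the distribution, however, it excludes SQ lower bounds.

Theorem 3 also shows that, when the student's layers have norm slightly above one, amplification determines the required depth almost exactly.

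**Corollary 1.** *For all $\eta,\varepsilon>0$ there are $\Lambda_0>1$ and $B_0$ such that the following holds whenever $1<\Lambda'\le\Lambda_0$ and $\Lambda^d\ge B_0$.*

1. *If $d'\ge(1+\eta)\,d\log\Lambda/\log\Lambda'$, then every $f\in\mathrm{NN}_{\Lambda,d}$ has a single $(\varepsilon,\mathrm{NN}_{\Lambda',d'})$-compression valid over all distributions on the unit ball.*
2. *If $d'\le(1-\eta)\,d\log\Lambda/\log\Lambda'$, then some $f\in\mathrm{NN}_{\Lambda,d}$ has no $(\varepsilon,\mathrm{NN}_{\Lambda',d'})$-compression over some distribution on the unit ball.*

## 3 Depth vs. Amplification

We begin with a normalization that is used throughout.

**Proposition 1.** *A network $f$ of depth at most $d$ and gain at most $\Lambda^d$ agrees on any bounded set with a member of $\mathrm{NN}_{\Lambda,d}$. For $\alpha,\alpha'>0$, the map $x\mapsto\alpha f(\alpha'x)$ is a network of the same depth as $f$, with gain multiplied by $\alpha\alpha'$.*

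*Proof.* Biases can be absorbed into the activations. To multiply the output of a layer by $c>0$, multiply its matrix by $c$ and replace each activation $\sigma$ by $c\,\sigma(\cdot/c)$. This gives the second claim.

For the first claim, we may assume that the gain is nonzero. Pad the network to depth $d$ with scalar identity layers, and rescale the hidden layers so that all matrices have equal norm. On a bounded set, the inputs and outputs of all neurons are bounded. Use biases to move the input ranges of the neurons in a layer far apart. Linear interpolation then joins their activations into one 1-Lipschitz function. ∎

Fix $d\ge2$. Let $\theta=d^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. We write $O^*(x)$ for a quantity of absolute value at most $d^{c}x$, where $c$ is an absolute constant *independent of $C_0$*. Put
$$\gamma=\theta^3/3,\qquad \beta=\gamma/(2d),\qquad r=\theta^{3/2},\qquad z_k=3\gamma-(k-1)\beta,\qquad \Gamma=1+4d\theta^2 .$$
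Let $X\subset\mathbb R^2$ consist of the following $4d+5$ points:

- the *probes* $p_j=(j\gamma,0)$ for $0\le j\le3$;
- the *posts* $q_0=(3\gamma-2,0)$ and $q_k=(3\gamma+2k-1,0)$ for $1\le k\le d$;
- for $1\le k\le d$, the $k$th *guard*, which consists of $m_k=(3\gamma+2k-2,w_k)$ and $m_k^\pm=m_k\pm(r,0)$, where $w_1=\theta$ and $w_k=0$ for $k>1$.

In each layer, the teacher shortens the middle gap between the probes by $\beta$. One guard straddles the probes at that moment, and it is also shortened by $\beta$. The teacher then folds that guard away, which brings up the next one. In total, the middle gap loses $d\beta$ and each guard loses $\beta$. We will show that some guard straddles the probes at every layer of a student too, so that the student can work no faster.

**Lemma 1.** *There is a network $f$ of depth $d$, width three and gain at most $\Gamma$, with piecewise linear activations, that takes the following values.*

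| points | values of $f$ |
|---|---|
| $p_0,\ p_1,\ p_2,\ p_3$ | $0,\ \ \gamma,\ \ 3\gamma/2,\ \ 5\gamma/2$ |
| $q_0$ | $3\gamma-2$ |
| $m_k^-,\ m_k,\ m_k^+,\ q_k$ for $1\le k<d$ | $z_k-r-3\gamma,\ \ z_{k+1}-3\gamma,\ \ z_{k+1}-r-3\gamma,\ \ z_{k+1}-1$ |
| $m_d^-,\ m_d,\ m_d^+,\ q_d$ | $z_d-r,\ \ z_{d+1},\ \ z_{d+1}+r,\ \ z_{d+1}+1$ |

*Proof.* Let $\varphi_k$ be the continuous function with $\varphi_k(0)=0$ that has slope $0$ on $[\gamma,\gamma+\beta]$, slope $-1$ on $[z_k,z_k+1]$ if $k<d$, and slope $1$ elsewhere. Let $\mu_k:X\to\{0,1\}$ be the indicator of the $k$th guard. On $X$, define
$$y_1(x)=x_1,\qquad y_{k+1}=\varphi_k(y_k)-3\gamma\mu_k\quad(k<d),\qquad f=\varphi_d(y_d).$$
By induction on $k$, the map $y_k$ acts as follows:

- it sends the probes to $0,\gamma,z_k-\gamma,z_k$;
- it equals $x_1-(k-1)(2+\beta)$ on the guards and posts of index at least $k$, so that $y_k(m_k)=z_k$;
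- it is at most $0$ on all other points, whose values never change again.

The table follows.

For $k<d$, layer $k$ outputs $(\varphi_k(y_k),\ \theta\mu_{k+1},\ \theta^2\mu_k)$. The last layer has only the first of these neurons. The input is $(y_1,\theta\mu_1)$, and $y_{k+1}$ is the inner product of the output of layer $k$ with $(1,0,-\theta)$.

Under $y_k$, guard $k+1$ is at distance at least $1/2$ from all other points. Hence $\theta\mu_{k+1}$ is a piecewise linear 1-Lipschitz function of $2\theta y_k$. Each weight matrix can therefore be taken to be a submatrix of
$$\begin{pmatrix}1&0&-\theta\\2\theta&0&-2\theta^2\\0&\theta&0\end{pmatrix}.$$
The gain is at most $(1+7\theta^2)^{d/2}\le\Gamma$. ∎

The next lemma is the core of Theorems 1 and 2.

**Lemma 2.** *Every network $g$ of depth at most $d-1$ and gain at most $\Gamma^2$ differs from $f$ by more than $\theta^4$ at some point of $X$.*

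*Proof.* Suppose that $|g-f|\le\theta^4$ on $X$. Write $g/\Gamma^2$ as a network with $d-1$ layers and $\|W_t\|_F\le1$ for all $t$, with biases absorbed into the activations. Let $h_t$ be the output of layer $t$, with $h_0(x)=x$. For a pair of points, $\Delta$ denotes the difference of a quantity between them. Note that $\|\Delta h_t\|$ is nonincreasing in $t$.

*Step 1: each layer has one main direction.* The pair $q_0,p_0$ has $|\Delta f|=\|\Delta x\|=2-3\gamma$. So the top singular value of every $W_t$ is $1-O^*(\theta^2)$, and its second singular value is $O^*(\theta)$.

Let $v_t$ be a top right singular unit vector of $W_{t+1}$, and let $v_{d-1}=\pm1$. Put
$$U_t=\langle v_t,h_t\rangle,\qquad V_t=h_t-U_tv_t .$$
The vectors $W_{t+1}v_t$ and $W_{t+1}V_t$ are orthogonal, so
$$|\Delta h_{d-1}|^2\le|\Delta U_t|^2+O^*(\theta^2)\|\Delta x\|^2.$$

Consider a pair in $X$ with $|\Delta f|\ge\|\Delta x\|/(2d)$. Distinct points of $X$ are at least $\gamma$ apart, so
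$$|\Delta h_{d-1}|\ge(|\Delta f|-2\theta^4)/\Gamma^2\ge\|\Delta x\|/(4d).$$
The last two displays give, for all $0\le t\le d-1$,
$$|\Delta f|-O^*(\theta^2\|\Delta x\|+\theta^4)\ \le\ |\Delta U_t|\ \le\ \|\Delta h_t\|\ \le\ \|\Delta x\|. \tag{1}$$
Every pair to which we apply (1) meets this condition on $|\Delta f|$.

Now consider the chain $q_0,m_1,q_1,\dots,m_d,q_d$. For consecutive points, $\|\Delta x\|$ and $|\Delta f|$ both equal $1$ up to $O^*(\theta^2)$, except for the first pair, where they equal $2$ up to the same error. By (1), the same holds for $|\Delta U_t|$, and therefore $\|\Delta V_t\|=O^*(\theta)$. Every point of $X$ is within $2\theta$ of a point of the chain. Hence
$$\|V_t(x)-V_t(x')\|=O^*(\theta)\qquad\text{for all }x,x'\in X. \tag{2}$$

*Step 2: a guard always straddles the probes.* We claim that for every $t$ there is a $k$ such that $U_t(m_k)-U_t(p_0)=O^*(\theta^2)$ and $U_t(m_k)$ lies strictly between $U_t(m_k^-)$ and $U_t(m_k^+)$.

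Translate and reflect $U=U_t$ so that $U(m_1)=0$ and $U(q_0)<0$. Write $\approx$ for equality up to $O^*(\theta^2)$. By Step 1, all values of $U$ along the chain are $\approx$ integers, and $U(q_0)\approx-2$. Also $|U(p_0)|\le2\theta$ and $|U(p_0)-U(q_0)|\approx2$, so $U(p_0)\approx0$.

Follow the chain from $k=1$. Whenever $U(m_k)\approx0$, we have $U(q_k)\approx\pm1$. Stop if the sign is positive. If it is negative, then $k<d$. Indeed, $k=d$ would give $U(q_d)\approx U(q_{d-1})$, whereas $f(q_d)-f(q_{d-1})\approx2$, contradicting (1). In the same way, $U(m_{k+1})\approx-2\approx U(q_0)$ is impossible, because $f(m_{k+1})-f(q_0)\approx2$. So $U(m_{k+1})\approx0$, and we continue.

We must therefore stop at some $k$. There $U(m_k)\approx0$, $U(q_k)\approx1$ and $U(q_{k-1})\approx-\|m_k-q_{k-1}\|$. Since $U$ is 1-Lipschitz, $U(m_k^+)\ge r-O^*(\theta^2)$ and $U(m_k^-)\le-r+O^*(\theta^2)$. This proves the claim.

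*Step 3: the gaps.* Let $G^t_j=U_t(p_j)-U_t(p_{j-1})$ for $j=1,2,3$. Each gap has absolute value at most $\gamma$, and by (1) their sum has absolute value greater than $2\gamma$. So the three gaps have a common sign, and we choose the sign of $v_t$ to make them positive. By (1),
$$G_1^t=\gamma-O^*(\theta^4),\qquad G_3^t=\gamma-O^*(\theta^4). \tag{3}$$
Since $U_0$ is linear, $G_2^0=G_1^0$. At the output, $G_2^{d-1}=\gamma/2+O^*(\theta^4)$. We will prove that
$$G_2^t-G_2^{t+1}\le\beta+O^*(\theta^{13/4})\qquad(0\le t<d-1). \tag{4}$$
Summing (4) gives $d\beta=\gamma/2\le(d-1)\beta+O^*(\theta^{13/4})$. As $\beta=\theta^3/(6d)$, this is a contradiction when $C_0$ is large.

*Step 4: proof of (4).* Drop the index $t$, use primes for $t+1$, and put $W=W_{t+1}$. Let $m,m^\pm$ be the guard from Step 2. With $a=Wv$, we have
$$U'(x)=\sum_i v_i'\,\sigma_i\big(a_iU(x)+(WV(x))_i\big).$$
The vector $WV(x)$ can shift each neuron by a different amount, so we examine the neurons individually.

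Put $e=WV(m)$ and $e^*=WV(p_0)$. By (2), $\|e-e^*\|=O^*(\theta^2)$. For the pairs $m,m^\pm$, (1) gives $|\Delta U|\ge r-O^*(\theta^3)$, and hence $\|\Delta V\|=O^*(\theta^{9/4})$. For two probes, $\|\Delta V\|\le\theta^3$. Replacing $WV(x)$ by $e$ on the guard, and by $e^*$ on the probes, therefore changes $U'$ by $O^*(\theta^{13/4})$.

After this replacement, neurons with $v_i'a_i=0$ contribute nothing to differences within the guard or within the probes. For the other neurons, put
$$\pi_i=|v_i'a_i|,\qquad \psi_i(s)=\frac{v_i'}{\pi_i}\,\sigma_i\big(a_i(U(m)+s)+e_i\big),\qquad c_i=U(p_0)-U(m)+\frac{e_i^*-e_i}{a_i}.$$
Each $\psi_i$ is 1-Lipschitz. Cauchy–Schwarz gives $\sum\pi_i\le1$ and $\sum\pi_i|c_i|=O^*(\theta^2)$.

Let $s_-<0<s_+$ be the two numbers $U(m^\pm)-U(m)$, in increasing order. Let $u_j=U(p_j)-U(p_0)\in[0,3\gamma]$. Up to errors $O^*(\theta^{13/4})$, the two differences $U'(m^\pm)-U'(m)$ are the sums $\sum\pi_i(\psi_i(s_\pm)-\psi_i(0))$, and
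$$G_j'=\sum_i\pi_i\big(\psi_i(c_i+u_j)-\psi_i(c_i+u_{j-1})\big).$$

Let $\kappa_\pm\in\{-1,1\}$ be the sign of $\sum\pi_i(\psi_i(s_\pm)-\psi_i(0))$. Define $\chi(s)=\kappa_+|s|$ for $s\ge0$ and $\chi(s)=\kappa_-|s|$ for $s\le0$. This function is convex or concave. The difference $\chi-\psi_i$ is monotone on each side of $0$, so its total variation on $[s_-,s_+]$ is
$$\lambda_i=\sum_\pm\Big(|s_\pm|-\kappa_\pm\big(\psi_i(s_\pm)-\psi_i(0)\big)\Big).$$
By Lemma 1, $|f(m^-)-f(m)|+|f(m^+)-f(m)|=2r-\beta$. Applying (1) to $U'$ and using $|s_\pm|\le r$, we obtain
$$\sum_i\pi_i\lambda_i\le\beta+O^*(\theta^{13/4}).$$

If $|c_i|\le r/2$, then $[c_i,c_i+3\gamma]\subset[s_-,s_+]$. By Markov's inequality, the other neurons have total weight $O^*(\theta^{1/2})$. For each of them, $\chi-\psi_i$ has variation at most $6\gamma$ on $[c_i,c_i+3\gamma]$.

The function $\Phi(s)=\sum\pi_i\chi(c_i+s)$ is 1-Lipschitz and is convex or concave. By the preceding estimates, its increments $\Phi_j=\Phi(u_j)-\Phi(u_{j-1})$ satisfy
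$$\sum_{j=1}^3|G_j'-\Phi_j|\le\beta+O^*(\theta^{13/4}). \tag{5}$$
The slopes $\Phi_j/G_j$ are monotone in $j$, so $\Phi_2/G_2\ge\Phi_j/G_j$ for $j=1$ or $j=3$. For that $j$, (3) gives
$$G_2-\Phi_2\le\frac{G_2}{G_j}(G_j-\Phi_j)\le(1+O^*(\theta))\big(|G_j'-\Phi_j|+O^*(\theta^4)\big).$$
Adding $\Phi_2-G_2'$ to both sides and applying (5) proves (4). ∎

*Proof (of Theorem 1).* Let $N=4d$. Take the teacher $x\mapsto f(Nx)/(N\Gamma)$ and the uniform distribution on $X/N$. By Proposition 1, this teacher can be realized in $\mathrm{NN}_{1,d}$. By Lemma 2, a student of depth at most $d-1$ and gain at most $\Gamma$ errs by more than $\theta^4/(N\Gamma)$ on one of the $4d+5$ points. Both $\Gamma-1$ and the resulting mean squared error are at least $d^{-C}$ for a suitable constant $C$. ∎

For Theorem 2 we follow [4] in hiding a parity in the input distribution. For $S\subseteq\{1,\dots,n\}$ and $\xi\in\{0,1\}^n$, let $P_S(\xi)=\sum_{i\in S}\xi_i\bmod2$. We use the following standard bound (see [6] and [4, Lemma 3]).

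**Lemma 3.** *Given statistical queries to $(\xi,P_S(\xi))$, with $\xi$ uniform and $S$ unknown, predicting $P_S$ with accuracy $3/4$ has total complexity $\exp(\Omega(n))$.*

*Proof (of Theorem 2).* Let $X_1$ be the set of probes and let $X_0=X\setminus X_1$. Put $A=10d\sqrt n/\theta^2$. To sample from $D_S$, draw $\xi$ uniformly, draw $x$ uniformly from $X_{P_S(\xi)}$, and output $(x,A\xi)$. The teacher computes $f(x)$. We rescale at the end.

By the table in Lemma 1, $f$ is a 1-Lipschitz function of $x_1$ on each of $X_0$ and $X_1$, and $|f|\le2$ on $X$. On the support of $D_S$, it is therefore a 1-Lipschitz function of $x_1+10d\,P_S(\xi)$. A neuron with weights $\theta/\sqrt n$ on $S$ and activation $\operatorname{dist}(\cdot,(20d/\theta)\mathbb Z)$ outputs $(10d/\theta)P_S(\xi)$. Place it beside a neuron that copies $x_1$, and give the output neuron the weights $(1,\theta)$. This network computes $f$ on the support, with depth $2$ and gain at most $1+\theta^2\le\Gamma$.

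Both $X_0$ and $X_1$ contain a pair with $|\Delta f|=\|\Delta x\|$. So every network that equals $f$ on the support has gain at least $1$.

Now suppose that $g$ has depth $d-1$, gain at most $\Gamma$, and mean squared error less than $\theta^8/(8(4d+1))$ over $D_S$. Say that $\xi$ *fits* $X_j$ if $|g(x,A\xi)-f(x)|\le\theta^4$ for all $x\in X_j$. By Markov's inequality, at least $7/8$ of all $\xi$ fit $X_{P_S(\xi)}$. By Lemma 2 applied to $g(\cdot,A\xi)$, no $\xi$ fits both sets. Testing whether $\xi$ fits $X_1$ therefore predicts $P_S$ with accuracy $7/8$.

Averaging over $x$ turns each query to $D_S$ into a query to $(\xi,P_S(\xi))$. So by Lemma 3, finding $g$ has total complexity $\exp(\Omega(n))$.

Finally, divide the inputs by $N=12dn/\theta^2$ and the outputs by $N\Gamma$. The supports now lie in the unit ball, and all gains are divided by $\Gamma$. Since $1/\Gamma\ge1-1/d$, the three claims follow from Proposition 1. ∎

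## 4 Exact vs. Approximate Norms

The proof of Theorem 3 starts from layers of almost rank one, as in [7]. We use many such layers together, so that their contractions multiply. A bounded number of linear measurements then locates the hidden state at a sequence of scales. These measurements are packed into one real address, from which an activation function reads the answer.

The random projection below is the usual argument for embeddings into a fixed dimension [10]. Shifted grids, most of which are good at each point, come from Kolmogorov's superposition theorem [9].

By Proposition 1, we may assume that $X$ has diameter at most $1$, that $\|W_\ell\|_F\le1$ for all $\ell$, and that $\varepsilon=1/K$. Let $h_\ell$ be the output of layer $\ell$ of $f$, and put $\rho_\ell(x,x')=\|h_\ell(x)-h_\ell(x')\|$. These pseudometrics are nonincreasing in $\ell$, and each bounds $|f(x)-f(x')|$. For an integer $q\ge2$, call a layer *thin* if the second singular value of its matrix is at most $1/(2q)$.

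**Lemma 4.** *If $t$ of the layers $i+1,\dots,j$ are thin, then every set of $\rho_i$-diameter at most $\delta$ is a union of at most $(2q)^t$ sets of $\rho_j$-diameter at most $q^{-t}\delta$.*

*Proof.* It suffices to treat one thin layer. If $v$ is a top right singular unit vector of its matrix $W$, then $\|Wz\|\le|\langle v,z\rangle|+\|z\|/(2q)$. On the given set, the component of the layer's input along $v$ ranges over an interval of length at most $\delta$. Cut this interval into $2q$ equal parts. ∎

*Proof (of Theorem 3).* Fix an integer $m\ge2$, to be chosen in terms of $\eta$. Put
$$q=2^m,\qquad k=4m(m+3),\qquad T_0=3km^3,\qquad T=2(T_0+km)+1.$$
Let $u$ be the least integer for which $Q=q^u$ satisfies $Q^{m^2-1}\ge K$. Put $\delta_a=Q^{-ma}$ and $t=u(m+1)$. By taking $K_0$ large, we may assume that $Q$ is as large as we like in terms of $m$. We will achieve error at most $Q\delta_m\le1/K$.

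*Step 1: checkpoints.* Divide the layers into consecutive blocks of length $w=2m(t+1)$, and let $J=16mq^2$. Then $Jw=O_m(\log K)$, so we may assume that $f$ has more than $Jw$ layers.

A layer that is not thin has operator norm at most $e^{-1/(8q^2)}$. If such layers make up more than half of each of the first $J$ blocks, then $f$ varies on $X$ by at most $e^{-mw}\le\delta_m$, and a constant $g$ suffices.

Otherwise, one of these blocks has at least $m(t+1)$ thin layers. For $1\le a\le m$, let $\ell_a$ be its $a(t+1)$th thin layer. Put $\ell_0=0$. Since $q^t=Q^{m+1}$ and $2^t\le Q^2$, Lemma 4 gives:

> (∗) A set of $\rho_{\ell_{a-1}}$-diameter at most $\delta$ is a union of at most $Q^{m+3}$ sets of $\rho_{\ell_a-1}$-diameter at most $Q^{-m-1}\delta$.

*Step 2: measurements.* For each $1\le a\le m$, we find a matrix $E_a$ with $k$ rows and $\|E_a\|_F\le1$ such that $y_a=E_ah_{\ell_a-1}$ satisfies, on $X$,
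$$\|y_a(x)-y_a(x')\|_\infty\le\delta_a\quad\Longrightarrow\quad\rho_{\ell_a}(x,x')\le Q\delta_a. \tag{6}$$

Iterating (∗) gives a $\delta_a$-net of $X$ for $\rho_{\ell_a-1}$ with at most $Q^{k/4}$ points. Let $E_a=GW_{\ell_a}$, where $G$ has independent centered Gaussian entries of variance $1/(4k)$. By Markov's inequality, $\|E_a\|_F\le1$ with probability at least $3/4$. For a fixed vector $z$,
$$\Pr\big(\|Gz\|_\infty<6\|z\|/Q\big)\le(12\sqrt k/Q)^k.$$
There are at most $Q^{k/2}$ pairs of net points. We can therefore choose $G$ so that $\|E_a\|_F\le1$ and $\|Gz\|_\infty\ge6\|z\|/Q$ for every difference $z$ of the values of $W_{\ell_a}h_{\ell_a-1}$ at two net points.

Suppose that $x,x'$ satisfy the hypothesis of (6). The measurements of their nearest net points differ by at most $3\delta_a$. Hence $\rho_{\ell_a}(x,x')\le Q\delta_a/2+2\delta_a\le Q\delta_a$.

*Step 3: hashing.* For each shift $c\in\{1,\dots,T\}$, the *level-$a$ cell* of $x$ is
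$$z_a^c(x)=\lfloor y_a(x)/\delta_a-c/T\rfloor\in\mathbb Z^k,$$
computed coordinatewise. All points share one level-0 cell. By (6), the points in a level-$a$ cell have $\rho_{\ell_a}$-diameter at most $Q\delta_a$, and this also holds for $a=0$. By (∗), the points in a level-$(a-1)$ cell then occupy at most $2^kQ^{m+3}\le Q^{m+4}$ cells of level $a$.

Let $M=Q^{m+5}$. Choose all values of the maps $\psi^c_{a,i}:\mathbb Z\to\{0,\dots,M-1\}$ independently and uniformly. Define
$$H_a^c(x)=\sum_{i=1}^k\psi_{a,i}^c\big(z_a^c(x)_i\big).$$
Two different cells receive the same value with probability at most $1/M$.

Call $x$ *ambiguous* for $c$ if, for some $a$, there is a point of $X$ with the same level-$(a-1)$ cell, a different level-$a$ cell, and the same value of $H_a^c$. This has probability at most $m/Q$, independently for different $c$.

All cells of $x$ are determined by the $km$ integers $\lfloor Ty_a(x)_i/\delta_a\rfloor$. Together these take at most $(T/\delta_m+2)^{km}\le Q^{2km^3}$ values on $X$. So the probability that some point is ambiguous for at least $T_0$ shifts is at most
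$$Q^{2km^3}\,2^T(m/Q)^{T_0}<1.$$
Fix hash functions for which this does not happen.

Call $x$ *marginal* for $c$ if some coordinate of some $y_a(x)/\delta_a-c/T$ has fractional part at least $1-1/T$. Each coordinate causes this for exactly one $c$. Call $x$ *good* for $c$ if it is neither ambiguous nor marginal. Every point of $X$ is good for more than $T-T_0-km>T/2$ shifts.

*Step 4: addresses.* Extend each $\psi_{a,i}^c$ to $\mathbb R$ by making it constant on $[j,j+1-1/T]$ and linear on $[j+1-1/T,j+1]$, for every integer $j$. The extension is $MT$-Lipschitz. Define
$$s^c(x)=\sum_{a=1}^m\sum_{i=1}^k(2kM)^{-a}\,\psi_{a,i}^c\big(y_a(x)_i/\delta_a-c/T\big).$$
Each summand is a $TQ^m$-Lipschitz function of one measurement. If $x$ is good for $c$, then $s^c(x)$ has the digits $H_1^c(x),\dots,H_m^c(x)$ in base $2kM$, and each digit is less than $kM$.

Let $x,x'$ both be good for $c$. By induction on $a$, if their first $a$ digits agree, then they share a level-$a$ cell. So if $s^c(x)=s^c(x')$, then $|f(x)-f(x')|\le Q\delta_m$. If instead their digits first differ in position $a$, then
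$$|f(x)-f(x')|\le Q\delta_{a-1},\qquad |s^c(x)-s^c(x')|\ge\tfrac12(2kM)^{-a}.$$
The ratio of these two bounds is at most $L=2(2k)^mQ^{6m+1}$.

For each address of a good point, choose one good point with that address and record its value of $f$. The resulting map is $L$-Lipschitz, and it extends to an $L$-Lipschitz function $F^c$ on $\mathbb R$. We have $|F^c(s^c(x))-f(x)|\le Q\delta_m$ whenever $x$ is good for $c$. Therefore
$$g(x)=\operatorname{median}_{1\le c\le T}F^c(s^c(x))$$
is within $Q\delta_m$ of $f$ everywhere on $X$.

*Step 5: depth and gain.* Keep the first $\ell_m$ layers of $f$. Add the rows $E_a$ to layer $\ell_a$, and carry each measurement forward with identity neurons. At most $w$ layers change, and each of them has norm at most $\sqrt{km+2}$. Since $t+1\le2um$, this part of the network has gain at most
$$(km+2)^{m(t+1)}\le Q^{2m\log_2(km+2)}.$$

The next layer computes all summands of all the $s^c$, with norm $O_m(Q^m)$. Another layer computes the values $F^c(s^c)$, with norm $O_m(Q^{6m+1})$. The maximum and minimum of two numbers $\alpha,\alpha'$ are $(\alpha+\alpha'\pm|\alpha-\alpha'|)/2$, so the median is computed by a network depending only on $T$.

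The total depth is at most $Jw+O_m(1)=O_m(\log K)$. Since $Q\le qK^{1/(m^2-1)}$, the gain is $O_m(K^{\eta_m})$, where
$$\eta_m=\frac{7m+1+2m\log_2(km+2)}{m^2-1}.$$
This tends to zero as $m$ grows. Choose $m$ with $\eta_m<\eta$, and then choose $K_0$ large. ∎

*Proof (of Corollary 1).* Let $B=\Lambda^d$. For the first claim, apply Theorem 3 to the unit ball, with exponent $\eta/2$ and uniform error $\sqrt\varepsilon/2$. For large $B_0$ we have $K_0\le K\le B^2$. The resulting network has gain at most $B^{1+\eta}\le(\Lambda')^{d'}$ and depth at most $2C\log B$. This depth is at most $d'$ if $\log\Lambda_0=1/(2C)$. Proposition 1 completes the argument.

For the second claim, take $f(x)=Bx$ and the uniform distribution on $\{-1,1\}$. Every student is $B^{1-\eta}$-Lipschitz, so its mean squared error is at least $(B-B^{1-\eta})^2$. This exceeds $\varepsilon$ for large $B_0$. ∎

## 5 Outlook

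Smoothness and nearly minimal norm do not, by themselves, make accurate depth compression feasible when the student is held to the teacher's norm. The outcome depends on how much extra norm the student receives. At inverse-polynomial error, a factor $1+d^{-C}$ in the gain may not save even one layer, while a factor $d^\eta$ always saves all but $O(\log d)$ of them. We do not know what happens at a constant factor. We have also not optimized the exponent in Theorem 1.

Our constructions use the freedom to choose activation functions that the model of [4] provides. It remains to find the corresponding tradeoff when both teacher and student must use ReLU activations, and to find an efficient algorithm that attains the guarantee of Theorem 3.

## References

1. Ba, J., Caruana, R.: Do deep nets really need to be deep? In: Advances in Neural Information Processing Systems. pp. 2654–2662 (2014)
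2. Bonet, M.L., Buss, S.R.: Size-depth tradeoffs for Boolean formulae. Information Processing Letters **49**(3), 151–155 (1994)
3. Bshouty, N.H., Cleve, R., Eberly, W.: Size-depth tradeoffs for algebraic formulas. SIAM Journal on Computing **24**(4), 682–705 (1995)
4. Burstein, W., Wilmes, J.: Obstacles to depth compression of neural networks. In: International Conference on Artificial Neural Networks (2020)
5. Eldan, R., Shamir, O.: The power of depth for feedforward neural networks. In: Conference on Learning Theory. pp. 907–940 (2016)
6. Feldman, V.: A general characterization of the statistical query complexity. In: Conference on Learning Theory. pp. 785–830 (2017)
7. Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of neural networks. In: Conference on Learning Theory (2018). arXiv:1712.06541
8. Hinton, G., Vinyals, O., Dean, J.: Distilling the knowledge in a neural network. arXiv:1503.02531 (2015)
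9. Kolmogorov, A.N.: On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Doklady Akademii Nauk SSSR **114**, 953–956 (1957)
10. Matoušek, J.: Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. Commentationes Mathematicae Universitatis Carolinae **31**(3), 589–600 (1990)
11. Ongie, G., Willett, R., Soudry, D., Srebro, N.: A function space view of bounded norm infinite width ReLU nets: The multivariate case. arXiv:1910.01635 (2019)
12. Parkinson, S., Ongie, G., Willett, R., Shamir, O., Srebro, N.: Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808 (2024)
13. Safran, I.: Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877 (2026)
14. Timor, N., Vardi, G., Shamir, O.: Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760 (2022)
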